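\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{A Square-Root Law for Side Information\\in Sample Compression and Optimal Schemes\\for Finite Multiclass Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A sample compression scheme summarizes a labeled sample by $k$ of its examples and $b$ bits of side information, and its size is $k+b$.
We show that this count overcharges for the bits.
For every class of DS dimension~$d$, binary or multiclass, total or partial, any such scheme can be converted into one of size
$O(k+d+\sqrt{db})$,
and the term $\sqrt{db}$ is optimal.
The reason is that a sample either is easy to compress by voting, or offers so many distinguishable examples that the bits can be hidden in the choice of which ones to keep.
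It follows that the worst-case compression size of a finite class $C$ has order $\sqrt{d\log|C|}$, in place of the classical halving bound $\log|C|$.

We then turn to the dependence on the number $c$ of labels, for which Pabbaraju recently proved a lower bound of $\Omega(\sqrt{\log c})$.
We give every finite total class a scheme of size $O(d\sqrt{\log c}+d\log\log|C|)$.
For bounded DS dimension, $\sqrt{\log c}$ is therefore the right order for classes of size up to doubly exponential in $\sqrt{\log c}$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Many learning algorithms produce a classifier that can be rebuilt from a few training examples and a short bit string.
Littlestone and Warmuth~\cite{LW86} showed that this property alone guarantees generalization, and asked which learnable classes have it.
For binary classes, finite VC dimension suffices~\cite{MY16,Cai26}.
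For multiclass and partial classes, learnability does not bound the compression size~\cite{AHHM21,Pab24}.
Any bound for them must involve a second parameter, and the problem is to find the right dependence on it.

Two parameters are natural.
The first is the size of the class.
The halving scheme of Floyd and Warmuth~\cite{FW95} has size $\log|C|$, and to our knowledge it has remained the best multiclass bound in terms of $|C|$, even at DS dimension one.
Is it optimal?
Since a finite class is described by $\log|C|$ bits and no examples, this is a case of a more general question: how many examples are $b$ bits of side information worth?
The second parameter is the number $c$ of labels.
Pabbaraju~\cite{Pab24} asked about the growth of compression size with $c$, and later proved a lower bound of $\Omega(\sqrt{\log c})$~\cite{Pab26b}.
Can any scheme match it?

Writing $d$ for the DS dimension, we obtain three results.
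\begin{enumerate}[leftmargin=*,nosep]
\item A scheme with $k$ examples and $b$ bits can be converted into one of size $O(k+d+\sqrt{db})$, with no dependence on the domain, the label set or the sample size. Finite classes thus have schemes of size $O(\sqrt{d\log|C|})$ (Section~\ref{sec:theory}).
\item Finite total classes with $c$ labels have schemes of size $O(d\sqrt{\log c}+d\log\log|C|)$ (Section~\ref{sec:labels}).
\item The terms $\sqrt{db}$, $\sqrt{d\log|C|}$ and $d\sqrt{\log c}$ are optimal up to absolute constants, for every $d$ (Section~\ref{sec:lower}).
\end{enumerate}
This settles the first question.
It settles the second for bounded DS dimension when $\log\log|C|=O(\sqrt{\log c})$, and leaves it open for larger classes.

\section{Related Work}
\label{sec:related}

\paragraph{Binary classes.}
Boosting compresses a sample of size $m$ to $O(d\log m)$ examples and some side information~\cite{Freund95,DMY16}.
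Moran and Yehudayoff~\cite{MY16} removed the dependence on $m$ at the price of size $2^{O(d)}$, and Cai et al.~\cite{Cai26} improved this to $O(d^2\log^2 d)$.
For finite classes, Moran, Shpilka, Wigderson and Yehudayoff~\cite{MSWY15} obtained size $O(d2^d\log\log|C|)$ by repeatedly shrinking the class to a power of its size.
Section~\ref{sec:labels} has the same outer recursion and a different shrinking step.

\paragraph{Multiclass and partial classes.}
The DS dimension~\cite{DS14} characterizes multiclass learnability~\cite{BCDMY22}.
Alon, Hanneke, Holzman and Moran~\cite{AHHM21} turned counterexamples to the Alon--Saks--Seymour conjecture~\cite{BBGJK21} into partial classes of dimension one that are hard to compress.
Pabbaraju transferred this to total multiclass classes~\cite{Pab24} and found optimal counterexamples~\cite{Pab26b}.
Our lower bound is a direct sum of that construction; the case $d=1$ is not new.
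As for upper bounds, the scheme of~\cite{MY16} has size $c^{O(d)}$.
Combining~\cite{Cai26} with the reduction to binary classes in~\cite{AHR25} gives a polynomial in $d\log c$ of degree at least two.
Unlike ours, these two bounds also cover infinite classes.

\paragraph{Side information.}
Recent work on binary classes gives a general conversion that removes labels and auxiliary bits~\cite{Refuting26}, and sample-size-dependent schemes that use no bits~\cite{Length26}.
We know of no earlier conversion whose cost is sublinear in~$b$.
We hide bits by random binning, as in coding for defective memories~\cite{KT74} and wet paper steganography~\cite{FGLS05}.
We obtain votes by the minimax argument of~\cite{MY16} and analyze them by symmetrization~\cite{VC71}.
What is new is the link between the two: when voting fails, the sample has the capacity that binning needs.

\section{Theoretical Results}
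\label{sec:theory}

\paragraph{Notation.}
The domain $X$ is any set, with a fixed linear order.
The label set $Y$ is finite, and $c=|Y|\geq2$.
An \emph{example} is a pair $(x,y)\in X\times Y$, and a \emph{sample} is a finite set of examples with distinct points.
A \emph{class} $C$ is a set of partial functions from $X$ to $Y$; it is \emph{total} if they are all defined everywhere.
A sample is \emph{realizable} if some member of $C$ is defined and correct on all of it.
For finite $W\subseteq X$, let $C|_W\subseteq Y^W$ be the set of realizable labelings of $W$.
We write $\log$ for $\log_2$, and all hidden constants are absolute.
We use the estimate $\sum_{i\leq s}\binom{m}{i}\leq(em/s)^s$ for $1\leq s\leq m$.

\begin{definition}[DS Dimension]
A \emph{pseudo-cube} on $W$ is a nonempty set $P\subseteq Y^W$ such that, for all $p\in P$ and $x\in W$, some member of $P$ differs from $p$ at $x$ and nowhere else.
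The \emph{DS dimension} of $C$ is the largest $|W|$ for which $C|_W$ contains a pseudo-cube.
\end{definition}

For two labels this is the VC dimension.
A projection of a pseudo-cube is a pseudo-cube.
So is each nonempty slice obtained by fixing one coordinate, and there are at least two such slices.
Hence a class of DS dimension $d$ has at least $2^d$ members.

\begin{definition}[Compression Scheme]
A \emph{$(k,b)$-scheme} for $C$ assigns a hypothesis $\rho(T,\beta)\in Y^X$ to each sample $T$ with $|T|\leq k$ and each $\beta\in\{0,1\}^b$, so that every realizable sample $S$ is labeled correctly by some $\rho(T,\beta)$ with $T\subseteq S$.
The \emph{size} of the scheme is $k+b$.
\end{definition}

The following lemma is known.
It combines the one-inclusion predictor~\cite{HLW94,DS14}, the density bound of Pabbaraju~\cite{Pab26a}, which builds on Hanneke, Meng, Moran and Shaeiri~\cite{HMMS26}, and the minimax step of~\cite{MY16}.
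We include the short proof.

\begin{lemma}
\label{lem:weak}
Let $C$ have DS dimension at most $d$, where $d\geq1$.
There is a map $\mathcal A$ from samples to $Y^X$ with the following property.
Every realizable $S$ has a distribution $\nu$ on its subsets of size at most $8d$ such that
\[
\Pr_{U\sim\nu}[\mathcal A(U)(x)\neq y]\;\leq\;\tfrac18
\quad\text{for all }(x,y)\in S.
\]
\end{lemma}

\begin{proof}
Fix a finite $W\subseteq X$.
A \emph{line} is a direction $x\in W$ together with a labeling of $W\setminus\{x\}$.
It contains the labelings of $W$ that extend this labeling.

\emph{Step 1 (Counting lines).}
Let $H\subseteq C|_W$ be nonempty.
For $J\subseteq W$, let $F_J$ be the space of real functions on $H$ that depend only on the coordinates in $J$, identified with $\mathbb R^{H|_J}$.
A vector of $\mathbb R^{H|_J}$ that is orthogonal to $F_{J\setminus\{x\}}$ for all $x\in J$ sums to zero along every line of $Y^J$.
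Its support is therefore empty or a pseudo-cube.
So $F_J=\sum_{x\in J}F_{J\setminus\{x\}}$ whenever $|J|>d$.

By induction, $\mathbb R^H$ has a basis of functions that each depend on at most $d$ coordinates.
Each basis function lies in at least $|W|-d$ of the spaces $F_{W\setminus\{x\}}$.
The dimension of $F_{W\setminus\{x\}}$ is the number of lines in direction $x$ that meet $H$.
Thus at least $(|W|-d)|H|$ lines meet $H$.

\emph{Step 2 (The predictor).}
By Step~1 and Hall's theorem, we can give each line an owner among the labelings it contains, so that every member of $C|_W$ owns all but at most $d$ of its lines.
Fix such a choice for every $W$.
If $x$ occurs in $U$, let $\mathcal A(U)(x)$ be its label there.
Otherwise $x$ and $U$ define a line, and $\mathcal A(U)(x)$ is the label its owner gives to $x$.

\emph{Step 3 (Minimax).}
Draw $8d$ examples independently from any distribution on $S$, and predict each from the others.
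A repeated example is predicted correctly, so by Step~2 at most $d$ predictions are wrong.
By symmetry, $\mathcal A$ has expected error at most $1/8$ after $8d-1$ draws.
Hence every distribution on $S$ has a subset $U\subseteq S$, $|U|\leq8d$, for which $\mathcal A(U)$ has error at most $1/8$.
The minimax theorem gives~$\nu$.
\end{proof}

\begin{theorem}[Square-Root Law]
\label{thm:main}
Let $C$ have DS dimension at most $d$, where $d\geq1$.
If $C$ has a $(k,b)$-scheme, then it has a scheme of size
\[
O\bigl(k+d+\sqrt{db}\,\bigr).
\]
\end{theorem}

\begin{proof}
Let $\rho$ be the given scheme and let $r\geq1$ be an integer.
Steps~1--5 construct a $(k',b')$-scheme with
\begin{equation}
\label{eq:exchange}
\begin{aligned}
k'&=k+O(dr+b/r),\\
b'&=O\bigl(k'+dr\log(2r)\bigr).
\end{aligned}
\end{equation}
Step~6 applies this construction twice. Put
\[
B=2^b,\quad R=64r,\quad L=\lceil4b/r\rceil+24,\quad q=2^rL.
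\]

\emph{Step 1 (A code that works inside every large set).}
Let $\Sigma=\{0,1\}^{B+2R}$.
We claim there is a map $f$ from the $L$-element subsets of $\Sigma$ to $\{0,1\}^b$ with this property: for every $q$-element set $Q\subseteq\Sigma$ and every $\beta\in\{0,1\}^b$, some $L$-element subset of $Q$ is mapped to $\beta$.

Choose $f$ uniformly at random.
Each $Q$ has $\binom qL\geq(q/L)^L=2^t$ subsets of size $L$, where $t=rL\geq4b+24r$.
A union bound over $Q$ and $\beta$ shows that $f$ fails with probability at most
\[
2^{\,q(B+2R)+b}\exp(-2^{t-b}).
\]
Since $t\geq24$, we have $130t<2^{t/2}$. Therefore
\begin{align*}
q(B+2R)+b&\;\leq\;130\,qrB\;=\;130\,t\,2^{r+b}\\
&\;<\;2^{t/2+r+b}\;\leq\;2^{t-b}.
\end{align*}
The failure probability is below one.
Fix a good $f$; it depends only on $b$ and $r$.

\emph{Step 2 (Groups and hard examples).}
Let $S$ be realizable.
Choose $T\subseteq S$ and $\beta^*$ such that $|T|\leq k$ and $\rho(T,\beta^*)$ is correct on $S$.
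For any example $(x,y)\in X\times Y$, define
\[
\phi(x,y)\;=\;\bigl(\mathbf 1[\rho(T,\beta)(x)\neq y]\bigr)_{\beta\in\{0,1\}^b}\;\in\;\{0,1\}^B .
\]
The map $\phi$ is determined by $T$, without knowledge of $\beta^*$.
Partition $S$ into \emph{groups} according to the value of $\phi$.

Given subsets $U_1,\dots,U_R\subseteq S$ of size at most $8d$, call an example of $S$ \emph{hard} if at least $R/2$ of the hypotheses $\mathcal A(U_i)$ err on it.
There are two cases.

\emph{Step 3 (Few hard groups: vote).}
Suppose that, for some $U_1,\dots,U_R$, fewer than $L$ groups contain a hard example.
Let $D$ consist of one example from each of these groups.
From $T$, $D$ and the $U_i$, reconstruct a hypothesis as follows.
At a point $x$, if some label $y$ has $\phi(x,y)\in\phi(D)$, output such a label.
Otherwise output a most frequent value among $\mathcal A(U_1)(x),\dots,\mathcal A(U_R)(x)$.

Let $(x,y^*)\in S$.
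Every vector in $\phi(D)$ is zero in coordinate $\beta^*$.
So if the first rule applies, it outputs $\rho(T,\beta^*)(x)=y^*$.
If it does not apply, then $\phi(x,y^*)\notin\phi(D)$.
In that case $(x,y^*)$ is not hard, and $y^*$ has a strict majority.

\emph{Step 4 (Many hard groups: hide the bits).}
Suppose instead that, for every choice of $U_1,\dots,U_R$, at least $L$ groups contain a hard example.
Draw $U_1,\dots,U_{2R}$ independently from the distribution $\nu$ of Lemma~\ref{lem:weak}.
The \emph{signature} of an example $z=(x,y)$ is
\[
\sigma(z)=\bigl(\phi(z),\,e_1,\dots,e_{2R}\bigr)\in\Sigma,
\]
where $e_i=\mathbf 1[\mathcal A(U_i)(x)\neq y]$.
Call a signature \emph{lopsided} if
\[
\sum_{i=1}^R(e_i-e_{R+i})\;\geq\;R/4 .
\]
Let $Z$ be the number of lopsided elements of the set $\sigma(S)$.
We bound $\mathbb E Z$ from both sides.

Condition on $U_1,\dots,U_R$, and pick hard examples from $L$ different groups.
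Their signatures are distinct, because their values of $\phi$ are.
For each of them, $\sum_{i=1}^Re_{R+i}$ has mean at most $R/8$.
By Markov's inequality this sum is at most $R/4$ with probability at least $1/2$, and then the signature is lopsided.
Hence $\mathbb E Z\geq L/2$.

Next, swap $U_i$ and $U_{R+i}$ with probability $1/2$, independently for each $i$.
This preserves the distribution of the tuple.
It applies the same permutation of coordinates to all signatures, so it also preserves $|\sigma(S)|$.
By Hoeffding's inequality, a fixed signature is lopsided after the swaps with probability at most
\[
\exp\bigl(-(R/4)^2/(2R)\bigr)=e^{-2r}.
\]
Hence $\mathbb E Z\leq e^{-2r}\,\mathbb E|\sigma(S)|$.

The two bounds give a tuple $U_1,\dots,U_{2R}$ with
\[
|\sigma(S)|\;\geq\;e^{2r}L/2\;\geq\;q .
\]
By Step~1, there is a set $D\subseteq S$ of $L$ examples with distinct signatures and $f(\sigma(D))=\beta^*$.
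From $T$, $D$ and the $U_i$, the reconstruction computes $\sigma(D)$, recovers $\beta^*$, and outputs $\rho(T,\beta^*)$.

\emph{Step 5 (The cost of one pass).}
In either case let $V$ be the union of the $U_i$, so that $|V|\leq1024dr$.
We retain $T\cup D\cup V$, which has at most $k'=k+L+1024dr$ examples.
One bit names the case.
With the retained examples listed in the order of $X$, three strings of $k'$ bits mark $T$, $D$ and $V$.
Each $U_i$ is one of at most $(128er)^{8d}$ subsets of $V$, so all the $U_i$ together take $O(dr\log(2r))$ bits.
The reconstruction is arbitrary on inputs that never arise.
This proves~\eqref{eq:exchange}.

\emph{Step 6 (Two passes).}
Let $r_1=\max\{1,\lceil\sqrt{b/d}\,\rceil\}$ and
\[
s\;=\;k+dr_1\;\leq\;k+d+\sqrt{db}.
\]
Since $b/r_1\leq dr_1$, a pass with $r=r_1$ gives a $(k_1,b_1)$-scheme with $k_1=O(s)$ and $b_1=O(s\log(2r_1))$.
Apply~\eqref{eq:exchange} to this scheme with $r=r_2=\lceil\log(2r_1)\rceil$.
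We have $b_1/r_2=O(s)$ and $r_2\log(2r_2)=O(r_1)$.
So the second pass leaves $O(s)$ examples and $O(s)$ bits.
\end{proof}

\begin{corollary}[Finite Classes]
\label{cor:finite}
Every finite class $C$ of DS dimension $d\geq1$ has a scheme of size $O(\sqrt{d\log|C|})$.
\end{corollary}

\begin{proof}
Extend each member of $C$ to a total function.
Naming one of them is a $(0,\lceil\log|C|\rceil)$-scheme.
Apply Theorem~\ref{thm:main} and use $d\leq\log|C|$.
\end{proof}

\section{From Class Size to the Number of Labels}
\label{sec:labels}

Corollary~\ref{cor:finite} gives size $O(d\sqrt{\log c})$ when $|C|\leq c^{O(d)}$.
For larger classes, we first spend a few examples to cut the candidates down to that number, and then apply Theorem~\ref{thm:main}.
In this section $C$ is finite and total, with DS dimension $d\geq1$.

\subsection{Counting Labelings}

The Natarajan dimension of $C$ is the largest $|W|$ for which $C|_W$ contains a product of two-element sets.
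Such a product is a pseudo-cube, so this dimension is at most $d$.
Haussler and Long~\cite{HL95} proved that a total class of Natarajan dimension at most $d$ has at most $\sum_{i\leq d}\binom mi\binom c2^i$ labelings on $m$ points.
Therefore
\begin{equation}
\label{eq:growth}
\bigl|C|_W\bigr|\;\leq\;(emc^2/d)^d
\quad\text{if }m\geq\max\{d,|W|\}.
\end{equation}

\subsection{Shrinking the Class with One Example}

We arrange the concepts in a forest in which each point separates few concepts from their parents.
The forest comes from the reweighting method of Chazelle and Welzl~\cite{CW89}.
Steps~1 and~2 below adapt arguments of Assouad~\cite{Assouad83} and Dudley~\cite{Dudley78}.

\begin{proposition}
\label{prop:shrink}
There is an absolute constant $a$ such that the following holds.
Every $H\subseteq C$ with $N=|H|\geq c^{ad}$ has subsets $H_0$ and $(H_x)_{x\in X}$, each of size at most $N^{1-1/(8d)}$, with this property.
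If a member of $H$ is correct on a sample $S$, then so is a member of $H_0$, or a member of $H_x$ for some point $x$ of $S$.
\end{proposition}

\begin{proof}
We take $a\geq16$ large enough for the estimates below.

\emph{Step 1 (There are few kinds of points).}
Identify two points if every $h\in H$ gives them the same label, and let $n$ be the number of points that remain.
Consider the family of sets
\[
H(x,y)=\{h\in H:h(x)=y\}.
\]
Suppose it shatters $2^g$ concepts, and index these by $\{0,1\}^g$.
For each $i\leq g$, some $H(x_i,y_i)$ selects exactly those whose $i$th bit is one.
These concepts then give $2^g$ different labelings of $\{x_1,\dots,x_g\}$, and~\eqref{eq:growth} forces $g=O(d\log c)$.

The family thus has VC dimension $v\leq c^{O(d)}$.
By Sauer's lemma it has at most $(N+1)^v$ members.
A point $x$ is determined by its $c$ sets $H(x,y)$, so for large $a$,
\[
\log n\;\leq\;cv\log(N+1)\;\leq\;\sqrt N .
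\]

\emph{Step 2 (Large subclasses contain a close pair).}
Let $\varepsilon=N^{-1/(4d)}$.
Take any distribution on the points and any $j>\sqrt N$ members of $H$.
We claim that two of them disagree with probability at most $\varepsilon$.

Put $u=j^{1/d}$, so that $u\geq c^{a/2}$ and $u^{-1/2}\leq\varepsilon$.
Suppose the claim fails, and draw $m=\lceil2\sqrt u\ln j\rceil$ independent points.
Note that $d\leq m\leq3d\sqrt u\ln u$.
A given pair agrees on all of them with probability at most $e^{-\varepsilon m}\leq j^{-2}$.
So some draw separates all $j$ concepts, and~\eqref{eq:growth} gives
\[
u\;\leq\;3ec^2\sqrt u\ln u .
\]
This is false for large $a$, since $c^2\leq u^{4/a}$ and $u\geq2^{a/2}$.

\emph{Step 3 (Building the forest).}
Give each of the $n$ points weight one.
While more than $\sqrt N$ concepts remain, use Step~2 to find two remaining concepts $h\neq h'$ that disagree on at most an $\varepsilon$ fraction of the weight.
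Remove $h$, call $h'$ its \emph{parent}, and double the weight of every point where they disagree.
A parent outlasts its child, so there are no cycles.

Let $H_0$ be the set of concepts that remain, so $|H_0|\leq\sqrt N$.
Let $H_x$ be the set of removed concepts that disagree with their parent at $x$.
The final weight of $x$ is $2^{|H_x|}$, and the total weight is at most $n(1+\varepsilon)^N$.
Hence
\[
|H_x|\leq\log n+2\varepsilon N\leq3N^{1-1/(4d)}\leq N^{1-1/(8d)},
\]
where the last step uses $N^{1/(8d)}\geq c^{a/8}\geq3$.

\emph{Step 4 (Walking towards a root).}
Start at a concept that is correct on $S$, and move to the parent as long as the parent is also correct on $S$.
Let $h$ be the last concept reached.
Either $h\in H_0$, or its parent errs at some point $x$ of $S$, in which case $h\in H_x$.
\end{proof}

\subsection{The Resulting Scheme}

\begin{theorem}
\label{thm:labels}
Every finite total class $C$ with $c$ labels, DS dimension $d\geq1$ and $|C|\geq4$ has a scheme of size
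\[
O\bigl(d\sqrt{\log c}+d\log\log|C|\bigr).
\]
\end{theorem}

\begin{proof}
Let $\ell=\log\log|C|\geq1$.
Fix the subsets of Proposition~\ref{prop:shrink} in advance for every $H$ to which it applies.

\emph{Step 1 (Few examples and many bits).}
Given a realizable $S$, start with $H=C$.
While $|H|\geq c^{ad}$, replace $H$ by a subset $H_0$ or $H_x$, with $x$ a point of $S$, that contains a concept correct on $S$.
In the second case, retain the example at $x$.
Each round multiplies $\log|H|$ by at most $1-1/(8d)$, so there are at most $\tau=\lceil8d\ln\log|C|\rceil=O(d\ell)$ rounds.

For each round, the side information names a retained example or says that $H_0$ was used.
It then names a correct concept in the last $H$.
Since $\log d\leq\ell$, this takes
\[
b=\tau\lceil\log(\tau+1)\rceil+\lceil ad\log c\rceil=O(d\ell^2+d\log c)
\]
bits, and we have a $(\tau,b)$-scheme.

\emph{Step 2 (Applying the square-root law).}
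Theorem~\ref{thm:main} converts it into a scheme of size
\[
O\bigl(\tau+d+\sqrt{db}\,\bigr)=O\bigl(d\ell+d\sqrt{\log c}\,\bigr).\qedhere
\]
\end{proof}

\paragraph{Interpretation.}
In the intermediate scheme, the labels affect only the number of bits.
This is why their cost falls from $\log c$ to $\sqrt{\log c}$.
For fixed $d$, the bound~\eqref{eq:growth} shows that the other term is no larger in order whenever $\log\log|X|=O(\sqrt{\log c})$.
This covers every domain of bit strings of length polynomial in $\log c$.

\section{Matching Lower Bounds}
\label{sec:lower}

We use the following theorem of Pabbaraju~\cite{Pab26b}.
There is a constant $\alpha>0$ such that, for infinitely many $n$, some graph $G$ whose edges are partitioned into at most $n$ complete bipartite graphs has chromatic number at least $2^{\alpha\log^2n}$.

\begin{theorem}
\label{thm:lower}
There are a constant $\gamma>0$ and infinitely many integers $c$ with the following property.
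For every $d\geq1$, some total class $C$ with $c$ labels, DS dimension at most $d$ and $|C|\leq c^d$ has no scheme of size less than $\gamma d\sqrt{\log c}$.
\end{theorem}

\begin{proof}
Take a large $n$ and a graph $G$ as above.
Let $(P_i,Q_i)$, for $i\in[n]$, be the sides of the bipartite graphs, padding with empty ones if needed.

\emph{Step 1 (Samples from the graph).}
As in~\cite{AHHM21}, each vertex $v$ defines a sample on $[n]$.
It labels $i$ by $0$ if $v\in P_i$ and by $1$ if $v\in Q_i$, and omits $i$ otherwise.
No two points are labeled $(0,0)$ by one vertex and $(1,1)$ by another, since the edge between these vertices would be covered twice.
Adjacent vertices have conflicting samples, so the vertices whose samples agree with a given function form an independent set.

\emph{Step 2 (A short list of hard samples).}
Put
\[
M=\bigl\lfloor2^{\alpha\log^2n}/(2n+1)\bigr\rfloor .
\]
There is a distribution $\mu$ on these samples under which each $g\in\{0,1\}^n$ is correct with probability at most $1/M$.
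Otherwise, by the minimax theorem, some random function would be correct on each sample with probability above $1/M$.
There are at most $3^n$ samples and $3^ne^{-2n}<1$, so some $2nM$ functions would cover them all.
This would color $G$ with fewer than $2^{\alpha\log^2n}$ colors.

Draw $S_1,\dots,S_M$ independently from $\mu$.
A fixed $g$ is correct on $n$ or more of them with probability at most $\binom MnM^{-n}\leq1/n!<2^{-n}$.
So we can fix a draw in which every $g\in\{0,1\}^n$ is correct on $S_v$ for fewer than $n$ indices $v\in[M]$.

\emph{Step 3 (The class).}
Let $Y=\{0,1,*_1,\dots,*_M\}$, so $c=M+2$.
As in~\cite{Pab24}, let $h_v$ extend $S_v$ by the private label $*_v$.
On the domain $[d]\times[n]$, let $C$ consist of all functions whose $d$ rows belong to $\{h_1,\dots,h_M\}$.
Then $|C|\leq c^d$.

A pseudo-cube on more than $d$ points projects to a pseudo-cube on two points of one row.
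Only one labeling of these two points can use $*_v$, so such a labeling has no neighbor that keeps this entry.
The projection therefore uses only $0$ and $1$, and must be all of $\{0,1\}^2$.
This contradicts Step~1, so the DS dimension is at most $d$.

\emph{Step 4 (Counting reconstructions).}
Each tuple $(v_1,\dots,v_d)\in[M]^d$ gives a realizable sample with rows $S_{v_1},\dots,S_{v_d}$.
Replacing the non-binary values of a hypothesis by $0$ cannot spoil it on these samples.
By Step~2, each hypothesis therefore serves at most $n^d$ tuples.

Take a $(k,b)$-scheme and put $s=\max\{k+b,d\}$.
The samples use only $2dn$ different examples, so the number of hypotheses available for them is at most
\[
2^s\sum_{i\leq s}\binom{2dn}{i}\;\leq\;(4en)^s .
\]
Consequently
\[
s\;\geq\;\frac{d\log(M/n)}{\log(4en)}\;=\;\Omega(d\log n).
\]
For large $n$ the right side exceeds $d$, so $s=k+b$.
Finally, $\log n=\Theta(\sqrt{\log c})$.
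\end{proof}

The class of Theorem~\ref{thm:lower} has a $(0,b)$-scheme with $b=\lceil d\log c\rceil$, and it requires size $\Omega(\sqrt{db})$.
Thus Theorem~\ref{thm:main} and Corollary~\ref{cor:finite} are tight for every $d$ and for arbitrarily large $b/d$.
The samples of Step~4 form a binary partial class for which the same holds.
Since $\log\log|C|\leq\log(d\log c)$, Theorem~\ref{thm:labels} is tight on $C$ whenever $\log d=O(\sqrt{\log c})$.

\section{Discussion and Conclusion}
\label{sec:conclusion}

Theorems~\ref{thm:main} and~\ref{thm:lower} determine the worst-case price of side information: at dimension $d$, a string of $b\geq d$ bits contributes on the order of $\sqrt{db}$ to the compression size.
The square root comes from balancing two costs.
A committee of $O(r)$ weak hypotheses takes $O(dr)$ examples.
If no such committee suffices, each further example can carry $\Omega(r)$ bits, so $O(1+b/r)$ examples deliver the string.

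The law also accounts for the quasipolynomial Sauer lemma of~\cite{AHHM21}.
Let $N$ be the least number of total functions needed to cover a binary partial class of VC dimension $d\geq1$ on $n\geq2$ points.
Theorem~\ref{thm:main} gives a scheme of size $s=O(\sqrt{d\log N})$.
Counting its outputs gives $N\leq(2n+1)^s$, and hence their bound $\log N=O(d\log^2n)$.

\textbf{Limitations.}
We have not removed the term $\log\log|C|$ from Theorem~\ref{thm:labels}.
The dependence on $c$ therefore remains open for classes of unrestricted size.
It also remains open when only the Natarajan dimension is bounded.
Our lower bounds hold along an infinite sequence of values of $c$, and they say nothing about total binary classes, so they do not bear on the linear sample compression conjecture.
The schemes are not computationally efficient: a signature has more than $2^b$ coordinates, and the code is found by a probabilistic argument.

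\textbf{Future work.}
The main remaining question is whether bounded DS dimension gives size $O(\sqrt{\log c})$ on every domain.
By Theorem~\ref{thm:labels}, finite counterexamples would have to be doubly exponentially large in their compression size.
It would also be useful to know whether the square-root law has a version with efficient reconstruction.

\end{document}
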